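# The Statistical and Computational Limits of Detecting Transferable Sources and Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning in high-dimensional linear regression calls for two decisions: (1) which sources share the coefficients of the target; (2) which variables of a source do. This paper determines, up to constants, the smallest contrast at which each decision can be made. The design covariances are unknown and may differ, the number of sources may grow, and no data set needs to be large enough to be fitted alone. With $n_0$ target observations, $N$ observations in total, an $s$-sparse target, $r$-sparse contrasts and covariance shift $\eta$, the optimal squared margin for source detection is
$$\frac{r\log p}{n_0}+\frac{s\log p}{N}\Big(\eta^2\wedge\frac{s\log p}{n_0}\Big).$$
In polynomial time the last fraction is multiplied by $r$. Under the planted clique hypothesis, this loss is unavoidable up to subpolynomial factors. We also find the optimal margin for variable detection under unrestricted shift, where a second computational gap appears only when the sources are numerous. For both problems we give a tradeoff between running time and accuracy, with matching bounds for low-degree polynomials. The lower bounds assume $s\le p^{1/2-\gamma}$ for a fixed $\gamma>0$.

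## 1 Introduction

Source data can make up for a small target sample when the source and target models are close. Whether they are close has to be judged from that same small sample. The judgment is delicate when the covariate distributions differ, because a change in the correlations among predictors can cancel the visible effect of a change in their coefficients.

S. S. Liu (2024) puts this judgment at the center of the method UTrans. The model is written in terms of the target coefficient $\beta_0$ and the contrasts $\delta_k=\beta_k-\beta_0$. A source is retained if a test accepts $\delta_k=0$, and a variable is declared transferable if its estimated contrast vanishes. That paper derives the asymptotic size of the test. It has no result on power or on the selected variables. The basic question thus remains: how large must a contrast be before any procedure, or any efficient procedure, can detect it? We answer it for both sources and variables.

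### 1.1 High-dimensional detection of transferability

Li et al. (2022) obtain minimax estimation rates for sparse transfer learning. Tian and Feng (2023) select sources consistently under a sufficient separation condition. Li et al. (2024) estimate the target and the contrasts jointly under heterogeneous designs, and debias the result. X. Liu (2025) extends the test in UTrans to a null hypothesis of small contrast. Chakraborty and Maity (2026) study the estimation cost of not knowing the useful sources.

With one source, detection is a two-sample problem (Charbonnier et al., 2015; Xia et al., 2018). Gao and Wang (2022) find the squared separation $r\log p/n$ with dense coefficients, assuming a common covariance and more than $p$ observations. Cho et al. (2024) estimate the contrast at this rate when $p\gg n$, again with a common covariance. In one-sample regression, Cai and Guo (2017) show that an unknown covariance adds $s\log p/n$ to the error for a single coefficient.

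The closest computational result is due to Xie and Huang (2026). For testing one linear functional in one sample, they prove a low-degree bound and give a reduction from sparse canonical correlation analysis. They attain the faster statistical rate under a spiked covariance model. The gaps below are established over the class of all well-conditioned covariances.

Our contributions are as follows.

1. We find the minimax margin for source detection at every level of covariance shift. It is attained by letting all sources take part in each test. Pairwise procedures, including the test in UTrans, can need a constant margin while the optimal one tends to zero.
2. We determine the polynomial-time margin up to subpolynomial factors by a reduction from the ordinary planted clique problem. It can be polynomially larger than the minimax margin.
3. We find the minimax margin for variable detection. It is attained in polynomial time with up to $s/r$ sources. With more sources, efficient procedures meet a further barrier, which we establish for low-degree polynomials.

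## 2 Detection in the Unified Model

**Notations:** Let $L=\log p$. The vector $[z]_t$ keeps the $t$ largest entries of $z$ in magnitude and sets the others to zero. Put
$$\|z\|_{[t]}=\|[z]_t\|_2,\qquad |z|_t=\|z\|_2+\|z\|_1/\sqrt t .$$
Let $\mathcal N_t$ be the set of $t$-sparse vectors in the Euclidean unit ball with entries in $(2\sqrt t)^{-1}\mathbb Z$, so that $|\mathcal N_t|\le p^{2t}$. The standard basis vectors are $e_j$. The constants $c,C$, and those implicit in $\asymp$ and $\lesssim$, depend only on $M$ and $\gamma$ below. We take $p$ larger than such a constant.

### 2.1 Two detection problems

We observe independent data sets $y_k=X_k\beta_k+\epsilon_k$ with $X_k\in\mathbb R^{n_k\times p}$, for $k=0,\dots,K$. The target is $k=0$. Write
$$\delta_k=\beta_k-\beta_0,\qquad N=\sum_{k=0}^Kn_k,\qquad \bar n=\frac N{K+1}.$$
We impose the following conditions.

- C1. The rows of $X_k$ are i.i.d. $\mathcal N(0,\Sigma_k)$. The eigenvalues of $\Sigma_k$ lie in $[1/M,M]$ for a fixed $M\ge2$, and $\|\Sigma_k-\Sigma_0\|_{\rm op}\le\eta$ with $\eta\in[0,M]$.
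- C2. The noise $\epsilon_k\sim\mathcal N(0,\sigma_k^2I)$ is independent of $X_k$, and $\sigma_k\le1$.
- C3. $\|\beta_0\|_0\le s$ and $\|\delta_k\|_0\le r$, where $1\le r\le s\le p$.
- C4. $K\le p$, $n_0\le\min_kn_k$, $rL\le c_0n_0$ and $sL\le c_0N$, for a small constant $c_0$.
- C5 (for lower bounds only). $s\le p^{1/2-\gamma}$ for a fixed $\gamma\in(0,1/2)$.

Conditions C1–C3 define the parameter space $\Theta$. The choice $\eta=M$ leaves the shift unrestricted. Procedures may use $s,r,\eta,M$, but not $\Sigma_k$ or $\sigma_k$. Condition C4 allows every $n_k$ to be far below $s$. Condition C5 is usual in this area (Cai and Guo, 2017) and is close to the range $sL=o(\sqrt p)$ in which the UTrans test is calibrated.

A *source detector* $\hat{\mathcal A}$ has *margin* $\rho$ if, at every point of $\Theta$, with probability at least $2/3$,
$$\{k\ge1:\delta_k=0\}\subseteq\hat{\mathcal A}\subseteq\{k\ge1:\|\delta_k\|_2<\rho\}.$$
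A *variable detector* $(\hat{\mathcal T}_k)$ has margin $\rho$ if, in the same sense,
$$\{j:\delta_{kj}=0\}\subseteq\hat{\mathcal T}_k\subseteq\{j:|\delta_{kj}|<\rho\}\quad\text{for all }k\ge1.$$
Let $\rho_{\rm src}$ and $\rho_{\rm var}$ be the infima of the attainable margins.

Let $Q$ be the law under which all covariates and responses are i.i.d. standard normal. It belongs to the model and has all contrasts zero. A prior on $\Theta$, with mixture law $P$, is *invisible at degree $d$* if
$$|E_Pf-E_Qf|\le Cp^{-\gamma/2}\sqrt{\operatorname{Var}_Qf}$$
for every polynomial $f$ of the data of degree at most $d$. Degree $\ell L$ is the customary proxy for running time $p^{O(\ell)}$ (Kunisky et al., 2019). Running times refer to real arithmetic with access to Gaussian random numbers. The convex programs below need only be solved approximately, since all our inequalities have slack.

### 2.2 A joint initial estimator

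Both detectors start from a joint fit. The estimation bound of S. S. Liu (2024) cannot serve here, because its curvature constant is proportional to $\min_kn_k/N$.

Split each data set into four equal folds. In the algorithms and their analysis, $(X_k,y_k)$ denotes the current fold, $n_k$ its size, and $\hat\Sigma_k=X_k^\top X_k/n_k$. This changes only constants. Put
$$D=(s+(K+1)r)L,\qquad \omega^2=\frac DN=\frac{sL}N+\frac{rL}{\bar n}.$$
For arrays $\theta=(\theta_0,\dots,\theta_K)$ and $\xi=(\xi_0,\dots,\xi_K)$ of $p$-vectors, define
$$\Omega(\theta)^2=\min_{\theta_k=u+v_k}\Big\{N|u|_s^2+\sum_kn_k|v_k|_r^2\Big\},\qquad
\Omega^*(\xi)^2=\frac1N\Big\|\sum_k\xi_k\Big\|_{[s]}^2+\sum_k\frac{\|\xi_k\|_{[r]}^2}{n_k}.$$
We also use a variant of the Dantzig selector (Candès and Tao, 2007):
$$\mathrm{DS}(g,\hat\Sigma,\varepsilon)=[\hat v]_{5r},\qquad \hat v\in\arg\min\{\|z\|_1:\|g-\hat\Sigma z\|_{[r]}\le\varepsilon\}.$$
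Constants in the algorithms are sufficiently large. If a program is infeasible, the output is arbitrary.

**Algorithm 1 (joint fit).**

1. *Fold 1.* Set $\theta=0$ and $R=2^TC_1\sqrt D$, where $T\ge0$ is the least integer giving $R^2\ge C(N+\sum_k\|y_k\|_2^2)$. Repeat $T+1$ times:
   - Let $\hat\theta$ minimize $\sum_k\|y_k-X_k\theta'_k\|_2^2$ over $\Omega(\theta'-\theta)\le R$.
   - Let $m$ be the coordinatewise median of the $\hat\theta_k$ with weights $n_k$. Set $b=[m]_{5s}$ and $\theta_k=b+[\hat\theta_k-b]_{5r}$. Halve $R$.
2. *Fold 2.* For $k=0,\dots,K$, output
$$\tilde\beta_k=b+\mathrm{DS}\big(X_k^\top(y_k-X_kb)/n_k,\ \hat\Sigma_k,\ C(\omega+\sqrt{rL/n_k})\big).$$

Huang et al. (2023) apply a median followed by sparse corrections to separate least squares fits. Separate fits are unavailable here, and the shrinking constraint takes their place.

**Theorem 1.** Under C1–C4, Algorithm 1 runs in polynomial time. With probability at least $1-C/p$, we have $\beta_k-\tilde\beta_k=u+v_k$ for all $k$, where
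$$\|u\|_0\le10s,\quad\|u\|_2\le C\omega,\qquad\|v_k\|_0\le10r,\quad\|v_k\|_2\le C\big(\omega+\sqrt{rL/n_k}\big).$$

In particular, $\|\tilde\beta_0-\beta_0\|_2^2\lesssim sL/N+rL/n_0$. Estimation rates of this form appear in Li et al. (2022, 2024). What detection needs is the decomposition of the error.

## 3 Detecting Transferable Sources

For an integer $1\le\ell\le r$, define
$$\psi_\ell^2=\frac{rL}{n_0}+\frac{sL}{N}\Big(\eta^2\wedge\frac{rsL}{\ell n_0}\Big).$$

The error of $\tilde\beta_0$ enters the source and target scores through different covariance matrices. We cancel it by residual balancing (Athey et al., 2018), carried out separately in every $\ell$-sparse direction. No precision matrix is estimated.

**Algorithm 2 (source detection).** For each $k\ge1$, take $n_0$ rows of fold 3 from source $k$ and from the target. Put $\tilde y_i=y_i-X_i\tilde\beta_0$ for $i\in\{0,k\}$.

1. If $rsL>\eta^2\ell n_0$, set $g=(X_k^\top\tilde y_k-X_0^\top\tilde y_0)/n_0$.
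2. Otherwise, for each $a\in\mathcal N_\ell$, use the designs alone to find $w_a\in\mathbb R^{n_0}$ with
$$\|w_a\|_2^2\le Cn_0,\qquad\|X_0^\top w_a/n_0-\hat\Sigma_ka\|_{[s]}\le C\sqrt{sL/n_0}.\tag{1}$$
Put $\hat g(a)=(a^\top X_k^\top\tilde y_k-w_a^\top\tilde y_0)/n_0$. Find $g\in\mathbb R^p$ with $|a^\top g-\hat g(a)|\le C\sqrt{\ell/r}\,\psi_\ell$ for all $a\in\mathcal N_\ell$.
3. Set $\hat\delta_k=\mathrm{DS}(g,\hat\Sigma_k,C\psi_\ell)$. Retain source $k$ if $\|\hat\delta_k\|_2\le C\psi_\ell$.

**Theorem 2 (Minimax source detection).** Assume C1–C4.

(a) Algorithm 2 runs in time $p^{O(\ell)}$ times a polynomial in the input size. With probability at least $1-C/p$, it satisfies $\max_k\|\hat\delta_k-\delta_k\|_2\le C\psi_\ell$. Hence it has margin $C\psi_\ell$.

(b) Under C5, no source detector has margin $c\psi_r$. Therefore
$$\rho_{\rm src}^2\asymp\frac{r\log p}{n_0}+\frac{s\log p}{N}\Big(\eta^2\wedge\frac{s\log p}{n_0}\Big).$$

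The theorem has three consequences. First, with a common covariance the margin does not depend on $s$. Second, the cost of covariance shift is a product. One factor is the part of the common signal that all the data cannot locate, and the other is the part of the shift that the target cannot see. Third, suppose that $\eta\asymp1$ and $n_0\lesssim sL$, which is when transfer is most needed. Then $\rho_{\rm src}^2\asymp rL/n_0+sL/N$, so testing one source requires a contrast as large as the error in estimating all of $\beta_0$.

**Planted clique hypothesis** (see Brennan et al., 2018). Fix $\tau>0$ and let $m\to\infty$ with $\kappa\le m^{1/2-\tau}$. Consider testing $G(m,1/2)$ against the same graph with a clique planted on $\kappa$ random vertices. For every sequence of randomized polynomial-time tests, the sum of the two error probabilities has lower limit at least 1.

**Theorem 3 (Computational limits of source detection).** Assume C1–C5.

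(a) Assume the planted clique hypothesis and fix $\varepsilon>0$. Along any sequence of problems with $p\to\infty$ and $N\le p^{O(1)}$, no polynomial-time source detector has a margin $\rho$ with $\rho^2\le p^{-\varepsilon}\psi_1^2$.

(b) For each $1\le\ell\le r$, there is a prior that is invisible at degree $\ell L$ and has $\|\delta_1\|_2\ge c\psi_\ell$ almost surely.

Part (b) is unconditional and matches Algorithm 2 up to constants. A tradeoff of this kind is known for sparse principal components (Ding et al., 2024).

The next result covers the transferring set $\mathcal A_h=\{k\ge1:\|\delta_k\|_1\le h\}$ and pairwise testing.

**Corollary 4.** Assume C1–C5.

(a) Let $r\ge2$ and $h\ge0$. The least $\rho$ for which $\mathcal A_h\subseteq\hat{\mathcal A}\subseteq\mathcal A_{h+\rho}$ can be guaranteed with probability $2/3$ is of order $\sqrt r\,\psi_r$.

(b) Let $\eta=M$ and $n_0=\dots=n_K\le sL$. A detector whose decision on source $k$ uses only data sets $0$ and $k$ has margin at least $c$.

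## 4 Detecting Transferable Variables

In this section the shift is unrestricted, so $\eta=M$. For an integer $1\le\ell\le s$, define
$$\chi_\ell^2=\frac{sL}N+\frac{rL}{\bar n}\Big(1\wedge\frac{rsL}{\ell\bar n}\Big),\qquad
\phi_\ell^2=\frac L{n_0}+\Big(\frac{rL}{n_0}\Big)^2+\chi_\ell^2\Big(1\wedge\frac{sL}{n_0}\Big).$$

Small contrasts in the other sources contribute $rL/\bar n$ to the common error $\|u\|_2^2$ in Theorem 1. This was harmless in Section 3, but it can be too large for a single coordinate. We reduce it by balancing all data sets together. The last step is the debiasing of Javanmard and Montanari (2014).

**Algorithm 3 (variable detection).**

1. *Fold 3.* If $s>(K+1)r$ or $rsL>\ell\bar n$, set $\hat u=0$. Otherwise, for each $a\in\mathcal N_\ell$, use the designs alone to find vectors $w_k\in\mathbb R^{n_k}$ with
$$\sum_k\|w_k\|_2^2\le CN,\qquad\Omega^*\big((X_k^\top w_k-n_ka)_k\big)\le C\sqrt D.\tag{2}$$
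Put $\hat g(a)=N^{-1}\sum_kw_k^\top(y_k-X_k\tilde\beta_k)$. Find $g$ with $|a^\top g-\hat g(a)|\le C(\omega^2+\sqrt{\ell L/N})$ for all $a\in\mathcal N_\ell$. Set $\hat u=[g]_{10s}$.
2. *Fold 4.* Put $\bar\beta_k=\tilde\beta_k+\hat u$. For all $k,j$, use the designs alone to find $w_{kj}$ with
$$\|w_{kj}\|_2^2\le Cn_k,\qquad\|X_k^\top w_{kj}/n_k-e_j\|_\infty\le C\sqrt{L/n_k}.\tag{3}$$
Set $\check\beta_{kj}=\bar\beta_{kj}+w_{kj}^\top(y_k-X_k\bar\beta_k)/n_k$.
3. Output $\hat{\mathcal T}_k=\{j:|\check\beta_{kj}-\check\beta_{0j}|\le C\phi_\ell\}$.

**Theorem 5 (Limits of variable detection).** Assume C1–C4 with $\eta=M$.

(a) Algorithm 3 runs in time $p^{O(\ell)}$ times a polynomial in the input size. With probability at least $1-C/p$, it satisfies $\max_{k\ge0}\|\check\beta_k-\beta_k\|_\infty\le C\phi_\ell$. Hence it has margin $C\phi_\ell$.

(b) Under C5, no variable detector has margin $c\phi_s$. Therefore
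$$\rho_{\rm var}^2\asymp\frac{\log p}{n_0}+\Big(\frac{r\log p}{n_0}\Big)^2+\frac{s\log p}{N}\Big(1\wedge\frac{s\log p}{n_0}\Big).$$

(c) Assume C5, $n_1=\dots=n_K$ and $Kr^2\le p^{1-2\gamma}$. For each $1\le\ell\le s$, there is a prior that is invisible at degree $\ell L$ and has $\|\delta_1\|_\infty\ge c\phi_\ell$ almost surely.

First, the familiar threshold $\sqrt{L/n_0}$ is attainable exactly when $r^2L\lesssim n_0$ and $N\gtrsim\min(sn_0,s^2L)$. Second, $\phi_1\asymp\phi_s$ when $Kr\lesssim s$. Polynomial time is then optimal, and this includes the fixed $K$ of S. S. Liu (2024). Third, part (c) shows that for larger $K$ the extra term in $\phi_\ell$ is necessary for low-degree methods.

## 5 Examples

**One source.** Let $K=1$, $n_0=n_1=n$, $p=n^2$, $s\asymp n^{3/4}$ and $r\asymp n^{1/4}$. Up to subpolynomial factors, the squared margins for source detection are as follows.

| Setting | Squared margin |
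|---|---|
| Common covariance | $n^{-3/4}$ |
| Unrestricted shift | $n^{-1/2}$ |
| Unrestricted shift, polynomial time (under planted clique) | $n^{-1/4}$ |

**Many small sources.** Let $\eta=M$ and let every sample size equal $n$, with $r^2L\le n\le sL$. Pairwise source tests need a constant margin. In contrast,
$$\rho_{\rm src}^2\asymp\phi_1^2\asymp\frac Ln\Big(r+\frac sK\Big),\qquad\rho_{\rm var}^2\asymp\frac Ln\Big(1+\frac sK\Big).$$
Additional sources improve variable detection until $K\asymp s$. Under the conditions of Theorem 5(c), the improvement for polynomials of degree $L$ stops at $K\asymp s/r$.

## 6 Broader Impact

A source or variable that passes a transferability check may still carry a nonzero contrast. The margins above say how large that contrast can be, and how it depends on covariance shift, on the other sources and on computing time.

Several questions remain. First, we treat Gaussian designs and known bounds $s,r,\eta$. Second, the upper bounds hold without C5, but we do not claim that they are sharp there. Third, variable detection is settled only for unrestricted shift, and its computational barrier is proved for low-degree polynomials rather than by a reduction.

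## Appendix

### Appendix A: Technical proof

"With high probability" (w.h.p.) means with probability at least $1-Cp^{-3}$, which permits a union bound over $k$. When a fold is analyzed, we condition on the earlier folds. Write
$$G_k=X_k^\top X_k-n_k\Sigma_k,\qquad \|\theta\|_n^2=\sum_kn_k\|\theta_k\|_2^2,\qquad\beta=(\beta_0,\dots,\beta_K).$$
We use three standard facts.

- **F1.** Cutting $z$ into blocks of $t$ entries in decreasing order of magnitude writes it as a sum of $t$-sparse vectors whose norms add to at most $|z|_t$. Hence $|z^\top g|\le|z|_t\|g\|_{[t]}$ and $|\sum_k\theta_k^\top\xi_k|\le\Omega(\theta)\Omega^*(\xi)$.
- **F2.** We have $\|g\|_{[t]}\le2\max_{a\in\mathcal N_t}|a^\top g|$, and $\|g\|_{[t']}^2\le(t'/t)\|g\|_{[t]}^2$ for $t'\ge t$. If $z$ is $t$-sparse, then $\|[g]_t-z\|_2\le2\|g-z\|_2$.
- **F3** (Bernstein's inequality; Vershynin, 2010, Proposition 5.16). Let $(\zeta_i,\zeta_i')$, $i\le n$, be independent centered Gaussian pairs with variances at most $C$. For $t\le Cn$, we have $|\sum_i(\zeta_i\zeta_i'-E\zeta_i\zeta_i')|\le C'\sqrt{nt}$ with probability at least $1-2e^{-t}$.

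**Lemma 6.** Fix a family of at most $p^{2s}$ arrays $(a_k)$ with $\|a_k\|_2\le M$. The following hold w.h.p.

1. $|v^\top G_kv'|\le C\sqrt{n_krL}\,|v|_r|v'|_r$ for all $k,v,v'$.
2. $\Omega^*((X_k^\top\epsilon_k)_k)\le C\sqrt D$.
3. $\Omega^*((G_ka_k)_k)\le C\sqrt D$ for every array in the family.
4. $|\sum_k\theta_k^\top G_k\theta_k|\le C\sqrt{c_0}\,\Omega(\theta)^2$ for all $\theta$.

*Proof.* For (1), apply F3 on $\mathcal N_r\times\mathcal N_r$ and extend by F2 and F1. For (2), F3 gives $\|X_k^\top\epsilon_k\|_\infty\le C\sqrt{n_kL}$ and $\|\sum_kX_k^\top\epsilon_k\|_\infty\le C\sqrt{NL}$.

For (3), F3 over all $N$ rows and a union bound give $\|\sum_kG_ka_k\|_{[s]}\le C\sqrt{NsL}$. It remains to bound $\sum_kv_k^\top G_ka_k$ over $r$-sparse $v_k$ with $\|v\|_n\le1$. At the cost of a factor 2, we may restrict $v$ to a net of size $(5p)^{(K+1)r}$.

Fix $v$ in the net and omit the blocks with $v_k=0$. Put
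$$\alpha_k=\frac{a_k^\top\Sigma_kv_k}{v_k^\top\Sigma_kv_k},\qquad\zeta_k=X_k(a_k-\alpha_kv_k).$$
Then $|\alpha_k|\le C/\|v_k\|_2$, the vector $\zeta_k$ is independent of $X_kv_k$, and
$$\sum_kv_k^\top G_ka_k=\sum_k\alpha_kv_k^\top G_kv_k+\sum_k\zeta_k^\top X_kv_k.$$
By (1), the first sum is at most $C\sum_k\sqrt{n_krL}\,\|v_k\|_2\le C\sqrt D$ in absolute value. Given $(X_kv_k)_k$, the second sum is centered Gaussian with variance at most $CV$, where $V=\sum_k\|X_kv_k\|_2^2$. It is therefore at most $C\sqrt{DV}$ w.h.p., simultaneously for the $e^{O(D)}$ choices of $(a,v)$. By (1), $V\le C$. This proves (3).

For (4), apply (3) to the constant arrays $a_k=a\in\mathcal N_s$. By F1 and F2, $\|\sum_kG_k\theta'_k\|_{[s]}\le C\sqrt D\,\Omega(\theta')$ for all $\theta'$. Take an optimal decomposition $\theta_k=u+v_k$ and write
$$\sum_k\theta_k^\top G_k\theta_k=u^\top\sum_kG_k(u+2v_k)+\sum_kv_k^\top G_kv_k.$$
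Since $|u|_s\le\Omega(\theta)/\sqrt N$, the first term is at most $C\omega\,\Omega(\theta)^2$ in absolute value. By (1), the second is at most $C\sqrt{rL/n_0}\,\Omega(\theta)^2$. Now use C4. ∎

**Lemma 7.** Suppose Lemma 6(1) holds, $v$ is $5r$-sparse and $\|g-\hat\Sigma_kv\|_{[r]}\le\varepsilon$. Then $\|\mathrm{DS}(g,\hat\Sigma_k,\varepsilon)-v\|_2\le48M\varepsilon$.

*Proof.* Let $z=\hat v-v$. Since $\|\hat v\|_1\le\|v\|_1$, we have $\|z\|_1\le2\sqrt{5r}\,\|z\|_2$, and so $|z|_r\le6\|z\|_2$. For small $c_0$,
$$\|z\|_2^2/(2M)\le z^\top\hat\Sigma_kz\le2\varepsilon|z|_r\le12\varepsilon\|z\|_2.$$
Thresholding costs a factor 2 by F2. ∎

**Lemma 8.** Apply the median and thresholding step of Algorithm 1 to any array $\hat\theta$, and let $\Delta=\hat\theta-\beta$. The output satisfies $\Omega(\theta-\beta)\le C\|\Delta\|_n$. Moreover, there is a $5s$-sparse $\beta^\circ$ such that every $\beta_k-\beta^\circ$ is $5r$-sparse and $\|b-\beta^\circ\|_2\le4\|\Delta\|_n/\sqrt N$.

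*Proof.* Let $J$ be the set of $j$ with $\sum_{k:\delta_{kj}\ne0}n_k>N/4$. Counting gives $|J|\le4r$.

Fix $j\notin J$ and suppose $m_j\ge\beta_{0j}$, the other case being symmetric. The indices $k$ with $\hat\theta_{kj}\ge m_j$ and $\beta_{kj}=\beta_{0j}$ have total weight at least $N/4$. Hence
$$N(m_j-\beta_{0j})^2\le4\sum_kn_k\Delta_{kj}^2.$$

Let $\beta^\circ$ equal $m$ on $J$ and $\beta_0$ elsewhere. It has the stated sparsity properties, and $\|m-\beta^\circ\|_2\le2\|\Delta\|_n/\sqrt N$. F2 gives the bound on $b$. Finally,
$$\theta_k-\beta_k=(b-\beta^\circ)+\big\{[\hat\theta_k-b]_{5r}-(\beta_k-\beta^\circ)\big\}.$$
The first term is $10s$-sparse. The second is $10r$-sparse, with norm at most $2\|\Delta_k\|_2+2\|b-\beta^\circ\|_2$ by F2. Inserting this decomposition in $\Omega$ finishes the proof. ∎

**The priors.** Let $u,v$ be orthogonal unit vectors and $|\mu|,|\lambda|\le1/4$. Let $\mathsf P(u,v;\mu,\lambda)$ be the regression law with
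$$\Sigma=I+\lambda(uv^\top+vu^\top),\qquad\text{coefficient }\mu(u-\lambda v),\qquad\sigma^2=1-\mu^2(1-\lambda^2).$$
Then $\operatorname{Var}y=1$ and $\operatorname{Cov}(x,y)=\mu(1-\lambda^2)u$. The coefficient along $v$ thus leaves no trace in the marginal correlations. Let $\mathsf P_0$ be the standard normal law.

Fix disjoint blocks $I_1,I_2\subset\{1,\dots,p-2\}$ of size $q=\lfloor p/3\rfloor$. Put $s'=1\vee\lfloor s/2\rfloor$ and $r'=1\vee\lfloor r/2\rfloor$. In the lower bounds, $b$ is the normalized indicator of a uniform $s'$-subset of $I_1$. The vectors $a,a_1,\dots,a_K$ are normalized indicators of uniform $r'$-subsets of $I_2$. All are independent. For a small constant $c_1$, consider five priors.

| | Target | Source $k$ | Parameters | $\delta_k$ |
|---|---|---|---|---|
| 1 | $\mathsf P(a,e_p;\mu,0)$ | $\mathsf P_0$ | $\mu^2=c_1\frac{rL}{n_0}$ | $-\mu a$ |
| 2 | $\mathsf P(a,e_p;\mu,\mu)$ | $\mathsf P_0$ | $\mu^2=c_1\frac{rL}{n_0}$ | $-\mu a+\mu^2e_p$ |
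| 3 | $\mathsf P(b,e_p;\mu,\lambda)$ | $\mathsf P(b,e_p;\mu,0)$ | $\mu^2=c_1\frac{sL}N$, $\lambda^2=c_1(\eta^2\wedge\frac{sL}{n_0})$ | $\mu\lambda e_p$ |
| 4 | $\mathsf P(b,a;\mu,\lambda)$ | $\mathsf P(b,a;\mu,0)$ | $\mu^2=c_1\frac{sL}N$, $\lambda^2=c_1(\eta^2\wedge\frac{rsL}{\ell n_0})$ | $\mu\lambda a$ |
| 5 | $\mathsf P(b,e_p;-\mu\lambda,\lambda_0)$ | $\mathsf P(a_k,b;\mu,\lambda)$ | $\mu^2=c_1\frac{rL}{n_1}$, $\lambda^2=c_1(1\wedge\frac{rsL}{\ell n_1})$, $\lambda_0^2=c_1(1\wedge\frac{sL}{n_0})$ | $\mu a_k-\mu\lambda\lambda_0e_p$ |

Priors 1 and 2 follow Ingster et al. (2010) and Cai and Guo (2017). We use priors 2 and 5 only if $r\ge2$ and $\eta=M$, and priors 3 and 4 only if $s\ge2$. All are then supported on $\Theta$. If $r=1$ or $s=1$, the term that an omitted prior would supply is $O(L/n_0)$ and is covered by prior 1.

**Lemma 9.** Under C5, the mixtures from priors 1–3 satisfy $\chi^2(P,Q)\le Cp^{-\gamma}$, so these priors are invisible at every degree. Prior 4 is invisible at degree $\ell L$. So is prior 5 under the conditions of Theorem 5(c).

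*Proof.* Under $\mathsf P(u,v;\mu,\lambda)$, the vector $(x,y)$ has covariance $I+\tilde uz^\top+z\tilde u^\top$, where $\tilde u=(u,0)$ and $z=(\lambda v,\mu(1-\lambda^2))$. By Mehler's formula, its likelihood ratio against $\mathsf P_0$ is
$$\sum_{d\ge0}\|z\|_2^d\,h_d(u^\top x)\,h_d\big(z^\top(x,y)/\|z\|_2\big),$$
where the $h_d$ are the orthonormal Hermite polynomials. The ratio is 1 if $z=0$. The $d$-th term lies in the Hermite space of degree $2d$.

Take two independent draws from the prior. In each data set, $u,u'$ are supported on coordinates disjoint from those of $z,z'$. The inner product of the two $d$-th terms is therefore $x_k^d$, where
$$0\le x_k=\langle u,u'\rangle\langle z,z'\rangle\le\langle u,u'\rangle\big(\mu^2+\lambda^2\langle v,v'\rangle\big)\le1/8$$
is computed from the parameters of data set $k$. Multiply over observations. The degree-$2d$ component of $dP/dQ$ then has squared norm equal to the expected coefficient of $t^d$ in
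$$F(t)=\prod_k(1-tx_k)^{-n_k},$$
and the odd components vanish. All coefficients of $F$ are nonnegative. For $0\le t\le1$ we have $F(t)\le e^{2t\Lambda}$, where $\Lambda=\sum_kn_kx_k$.

Let $H$ be the sum, over the random supports used by the prior, of the overlaps between the two draws. Substituting from the table gives
$$\Lambda\le Cc_1LH\quad\text{(priors 1–3)},\qquad\Lambda\le Cc_1L(H+H^2/\ell)\quad\text{(priors 4, 5)}.$$
For example, let $H_b$ and $H_k$ be the overlaps for $b$ and $a_k$. Prior 5 has
$$\Lambda\le\sum_{k\ge1}\frac{n_1H_k}{r'}\Big(\mu^2+\lambda^2\frac{H_b}{s'}\Big)+\frac{n_0H_b}{s'}(\mu^2+\lambda_0^2),$$
and $n_0\mu^2\le c_1sL$.

The overlap $H'$ of two uniform $i$-subsets of a $q$-set satisfies
$$Ee^{\vartheta H'}\le\exp\{i^2(e^\vartheta-1)/q\},\tag{4}$$
by comparison with sampling with replacement (Hoeffding, 1963). Hence $Ee^{\gamma LH}\le1+Cp^{-\gamma}$. For priors 1–3 and small $c_1$, we get $1+\chi^2(P,Q)=EF(1)\le Ee^{\gamma LH}$.

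For priors 4 and 5, take $t=\min\{1,2\ell/(\gamma H)\}$. The coefficients of $F$ up to order $\ell L$ add to at most
$$t^{-\ell L}F(t)\le\exp\{\gamma LH/2+Cc_1(1+2/\gamma)LH\}\le e^{\gamma LH}.$$
So the projection of $dP/dQ-1$ on polynomials of degree at most $\ell L$ has squared norm at most $Cp^{-\gamma}$. The Cauchy–Schwarz inequality gives invisibility. ∎

**Proof of Theorem 1**

We work on the event of Lemma 6 and the event $\sum_k\|\epsilon_k\|_2^2\le2N$. Lemma 8 with $\hat\theta=0$ gives $\Omega(\beta)\le C\|\beta\|_n$. Lemma 6(4) then gives
$$\|\beta\|_n^2\le2M\sum_k\|X_k\beta_k\|_2^2\le C\Big(N+\sum_k\|y_k\|_2^2\Big).$$
Thus $\Omega(\theta-\beta)\le R$ at the start.

Suppose this inequality holds before a round, and put $\Delta=\hat\theta-\beta$. Then $\beta$ is feasible and $\Omega(\Delta)\le2R$. By optimality, F1 and Lemma 6(2),
$$\sum_k\|X_k\Delta_k\|_2^2\le2\sum_k\epsilon_k^\top X_k\Delta_k\le C\sqrt D\,R.$$
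Lemma 6(4) yields $\|\Delta\|_n^2\le C(\sqrt D\,R+\sqrt{c_0}\,R^2)$. Every round has $R\ge C_1\sqrt D$. For large $C_1$ and small $c_0$, Lemma 8 shows that the new array satisfies $\Omega(\theta-\beta)\le R/2$. This closes the induction.

In the last round $R=C_1\sqrt D$, so $\|\Delta\|_n\le C\sqrt D$. Put $u=\beta^\circ-b$. It is $10s$-sparse with norm at most $C\omega$.

On fold 2,
$$X_k^\top(y_k-X_kb)/n_k-\hat\Sigma_k(\beta_k-\beta^\circ)=\Sigma_ku+(G_ku+X_k^\top\epsilon_k)/n_k.$$
Since $u$ is independent of this fold, F3 bounds the $[r]$-norm of the right side by $C(\omega+\sqrt{rL/n_k})$ w.h.p. Lemma 7 completes the proof. ∎

**Proof of Theorem 2**

(a) Let $d=\beta_0-\tilde\beta_0$. By Theorem 1, it is $20s$-sparse and $\|d\|_2^2\le C(sL/N+rL/n_0)\le C$. We have $\tilde y_0=X_0d+\epsilon_0$ and $\tilde y_k=X_k(d+\delta_k)+\epsilon_k$. By Lemma 7, it suffices to prove
$$\|g-\hat\Sigma_k\delta_k\|_{[r]}\le C\psi_\ell.\tag{5}$$

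In case 1,
$$g-\hat\Sigma_k\delta_k=(\hat\Sigma_k-\hat\Sigma_0)d+(X_k^\top\epsilon_k-X_0^\top\epsilon_0)/n_0.$$
By F3, this differs from $(\Sigma_k-\Sigma_0)d$ by at most $C\sqrt{L/n_0}$ in each coordinate w.h.p. Its $[r]$-norm is at most $\eta\|d\|_2+C\sqrt{rL/n_0}\le C\psi_\ell$.

In case 2, we have $sL\le M^2n_0$. The choice $w_a=X_0\Sigma_0^{-1}\Sigma_ka$ has imbalance
$$X_0^\top w_a/n_0-\hat\Sigma_ka=(\hat\Sigma_0-\Sigma_0)\Sigma_0^{-1}\Sigma_ka-(\hat\Sigma_k-\Sigma_k)a.$$
By F3 on $\mathcal N_s\times\mathcal N_\ell$, it satisfies (1) for all $a$ w.h.p. So the programs are feasible. For the weights actually chosen,
$$\hat g(a)-a^\top\hat\Sigma_k\delta_k=(\hat\Sigma_ka-X_0^\top w_a/n_0)^\top d+(a^\top X_k^\top\epsilon_k-w_a^\top\epsilon_0)/n_0.$$
The first term is at most $C\sqrt{sL/n_0}\,\|d\|_2$ by F1. Given the designs, the second is centered Gaussian with variance at most $C/n_0$, by (1) and Lemma 6(1). Thus w.h.p., for all $a\in\mathcal N_\ell$,
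$$\frac r\ell\,|\hat g(a)-a^\top\hat\Sigma_k\delta_k|^2\le C\Big\{\frac{rsL}{\ell n_0}\Big(\frac{sL}N+\frac{rL}{n_0}\Big)+\frac{rL}{n_0}\Big\}\le C\psi_\ell^2.$$
The last step uses $rsL/(\ell n_0)\le\eta^2\le M^2$. Hence $\hat\Sigma_k\delta_k$ is a feasible value of $g$, and F2 gives (5) for every feasible $g$.

For each source, the algorithm solves at most $p^{2\ell}+1$ convex programs of polynomial size and one linear program of size $p^{O(\ell)}$.

(b) One of priors 1 and 3 has $\|\delta_1\|_2\ge c\psi_r$. A detector with this margin retains source 1 with probability at least $2/3$ under $Q$ and at most $1/3$ under $P$. This contradicts Lemma 9. ∎

**Proof of Theorem 3**

Part (b) follows from Lemma 9 with priors 1 and 4.

For (a), suppose such a detector exists. Theorem 2(b) gives $\psi_1^2/\psi_r^2\ge cp^\varepsilon$. This ratio is at most $r$, and also at most $1\vee M^2n_0/(sL)$. Hence $r\ge cp^\varepsilon$, $n_0\ge csp^\varepsilon$, and the second term of $\psi_1^2$ dominates the first. Set
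$$\tau=\min(\varepsilon/2,\gamma),\quad\kappa=\lfloor s/2\rfloor,\quad m=2\lceil s^2p^\tau\rceil,\quad m_1=\Big\lfloor\min\Big(n_0,\frac{rm}{4s}\Big)\Big\rfloor.$$
Then $p^\tau\le m=o(p)$ and $\kappa\le m^{1/2-\tau/2}$. We turn a graph on $m$ vertices into regression data in four steps. Steps 3 and 4 use Gaussian rejection kernels (Ma and Wu, 2015; Brennan et al., 2018) and a linear map followed by noise completion (Brennan and Bresler, 2020).

*Step 1: a rectangular instance.* Take disjoint vertex sets $U,V$ of sizes $m_1,m/2$ and form their biadjacency matrix. If there is a clique, let $T\subset U$ and $S\subset V$ be its parts. Then
$$\bar t:=E|T|=\kappa m_1/m\asymp\min\{n_0/(sp^\tau),r\}\to\infty,\qquad\bar t\le r/8.$$
With probability $1-o(1)$, we have $\kappa/4\le|S|\le\kappa$ and $\bar t/2\le|T|\le2\bar t$.

*Step 2: a row for the responses.* Draw $\zeta$ uniformly from $\{0,1\}^q$. With probability $1-o(1)$ it has at least $m/2$ ones. Place the columns of the matrix at uniformly random distinct positions among these ones. Fill the other positions with columns of fresh fair bits, and add $\zeta$ as a first row. Without a clique, the result is within $o(1)$ of i.i.d. fair bits.

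With a clique, let $S$ now denote the positions of the planted columns, and condition on $|S|$ and $T$. Compare our law with the one in which $S$ is uniform and $\zeta$ equals 1 on $S$ and is fair elsewhere. In both, $S$ given $\zeta$ is uniform among the ones of $\zeta$. By (4), the two laws of $\zeta$ have $\chi^2$-divergence $E2^{H'}-1\le e^{s^2/q}-1=o(1)$. So, up to $o(1)$ in total variation, the first row is one more planted row.

*Step 3: Gaussian entries.* Let $\nu=1/L$ and let $\varphi_\nu$ be the $\mathcal N(\nu,1)$ density. Replace each 1 by a draw from $\varphi_\nu$. Replace each 0 by a draw from the density proportional to $(2\varphi_0-\varphi_\nu)_+$, using rejection sampling from $\varphi_0$ with at most $\lceil L^2\rceil$ trials. Each trial succeeds with probability at least $1/2$.

The function $2\varphi_0-\varphi_\nu$ is negative only beyond $\nu/2+\nu^{-1}\log2$, so its negative part has mass at most $e^{-cL^2}$. A fair bit therefore becomes standard normal up to an error $Ce^{-cL^2}$. Up to $o(1)$, we obtain a $(1+m_1)\times q$ matrix
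$$A=\Gamma\qquad\text{or}\qquad A=\nu\binom{1}{\mathbf 1_T}\mathbf 1_S^\top+\Gamma,$$
where $\Gamma$ has i.i.d. standard normal entries.

*Step 4: regression data.* Draw all $N$ responses $y$, and all covariates outside $I_1$, as i.i.d. standard normals. Identify $U$ with $m_1$ coordinates of $I_2$. Let $W\in\mathbb R^{N\times m_1}$ contain those covariates in the target rows and zeros in the source rows. Put
$$B=[\alpha_1y,\ \alpha_2W],\qquad\alpha_1^2=\frac{c_1}N,\qquad\alpha_2^2=c_1\min\Big(\frac1{n_0},\frac{\eta^2}{s\bar t}\Big).$$
Because $m_1\le n_0$, we have $\|B\|_{\rm op}\le1$ with probability $1-o(1)$. Define the covariates in $I_1$ by
$$Z=BA+(I-BB^\top)^{1/2}\Gamma',$$
with a fresh standard Gaussian matrix $\Gamma'$. Given $B$, the matrix $B\Gamma+(I-BB^\top)^{1/2}\Gamma'$ is standard Gaussian. Without a clique, the data therefore have law $Q$ up to $o(1)$.

With a clique, let $a$ and $b$ be the normalized indicators of $T$ and $S$. Put $\mu=\nu\alpha_1\sqrt{|S|}$ and $\lambda=\nu\alpha_2\sqrt{|S||T|}$. Up to $o(1)$, the rows are independent given $(S,T)$, and
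$$x=x^\circ+\mu yb\quad\text{(sources)},\qquad x=x^\circ+(\mu y+\lambda a^\top x^\circ)b\quad\text{(target)},$$
where $x^\circ\sim\mathcal N(0,I_p)$ is independent of $y$. Since $a^\top x=a^\top x^\circ$, Gaussian conditioning gives linear models with noise variance $1/(1+\mu^2)$ and
$$\beta_k=\frac{\mu b}{1+\mu^2},\qquad\beta_0=\frac{\mu(b-\lambda a)}{1+\mu^2},$$
$$\Sigma_k=I+\mu^2bb^\top,\qquad\Sigma_0=\Sigma_k+\lambda(ab^\top+ba^\top)+\lambda^2bb^\top.$$
Here $\mu,\lambda\le1/4$, $\lambda\le\eta/2$, $|T|\le r$ and $|S|+|T|\le s$. So these parameters lie in $\Theta$. Moreover, for large $p$,
$$\|\delta_1\|_2^2\ge\frac{c}{L^4}\,\frac sN\min\Big(\eta^2,p^{-\tau},\frac{rs}{n_0}\Big)\ge cL^{-6}p^{-\tau}\psi_1^2\ge p^{-\varepsilon}\psi_1^2.$$

Declare a clique when the detector rejects source 1. This test runs in time polynomial in $m$, and its errors add to at most $2/3+o(1)$. That contradicts the hypothesis. ∎

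**Proof of Corollary 4**

(a) With $\ell=r$, the error $\hat\delta_k-\delta_k$ is $6r$-sparse and has $\ell_1$ norm at most $C\sqrt r\,\psi_r$. Thresholding $\|\hat\delta_k\|_1$ gives the upper bound.

For the lower bound, replace $e_p$ in prior 3 by a fixed value of $a$. The proof of Lemma 9 is unchanged. Now prior 1 or prior 3 has $\|\delta_1\|_1\ge c\sqrt r\,\psi_r$. Under both $P$ and $Q$, add $h$ times covariate $p-1$ to every source response. This adds $h$ to $\|\delta_1\|_1$, keeps the contrasts $r$-sparse, and preserves the total variation distance.

(b) Apply Theorem 2(b) with one source and sparsity $\lfloor c_0n_0/L\rfloor\in[r,s]$. The resulting margin is at least a constant. This smaller model embeds in $\Theta$ by giving all sources the same law. ∎

**Proof of Theorem 5**

(a) Let $d_k=u+v_k$ be the errors in Theorem 1. Then $\sum_kn_k\|v_k\|_2^2\le CD$ and $\Omega(d)\le C\sqrt D$. We first show that
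$$u-\hat u=u_1+u_2,\qquad\|u_1\|_0\le20s,\quad\|u_1\|_2\le C\chi_\ell,\quad\|u_2\|_1\le C\sqrt r\,\omega.\tag{6}$$
If the algorithm sets $\hat u=0$, then $\omega^2\le2\chi_\ell^2$, and we take $u_1=u$.

Otherwise $\omega^2\le2rL/\bar n$. By F3 and Lemma 6(3), the weights $w_k=X_k\Sigma_k^{-1}a$ satisfy (2) for all $a\in\mathcal N_\ell$ w.h.p. Put $\bar v=\sum_kn_kv_k/N$, so that $\|\bar v\|_1\le C\sqrt r\,\omega$. For the chosen weights,
$$\hat g(a)-a^\top(u+\bar v)=\frac1N\sum_k(X_k^\top w_k-n_ka)^\top d_k+\frac1N\sum_kw_k^\top\epsilon_k.$$
The first term is at most $CD/N=C\omega^2$ by F1. The second is conditionally Gaussian with variance at most $C/N$, hence at most $C\sqrt{\ell L/N}$ for all $a$ w.h.p. So $u+\bar v$ is a feasible value of $g$. By F2, every feasible $g$ satisfies
$$\|g-u-\bar v\|_{[20s]}^2\le C\Big(\frac{sL}N+\frac s\ell\,\omega^4\Big)\le C\chi_\ell^2.$$

Let $S$ be the union of the support of $u$ and the coordinates kept in $\hat u$, so that $|S|\le20s$. On $\mathbb R^S$, consider the norm whose unit ball is the Minkowski sum of the $\ell_2$ ball of radius $C\chi_\ell$ and the $\ell_1$ ball of radius $C\sqrt r\,\omega$. We have shown that $g_S-u$ has norm at most 1. The norm is invariant under permutations and sign changes, so $\hat u$ is a best $10s$-sparse approximation to $g_S$. Hence $u-\hat u$ has norm at most 2, which proves (6).

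On fold 4, the choice $w_{kj}=X_k\Sigma_k^{-1}e_j$ satisfies (3) w.h.p. by F3. For the chosen weights, put $\xi=X_k^\top w_{kj}/n_k-e_j$. Then
$$\check\beta_{kj}-\beta_{kj}=w_{kj}^\top\epsilon_k/n_k+\xi^\top u_1+\xi^\top(u_2+v_k).$$
The first term is at most $C\sqrt{L/n_0}$ for all $k,j$ w.h.p.

We bound the second term in two ways. By (3), it is at most $C\sqrt{sL/n_0}\,\|u_1\|_2$. Since $u_1$ is independent of this fold, w.h.p. it is also at most
$$\|w_{kj}\|_2\|X_ku_1\|_2/n_k+\|u_1\|_2\le C\|u_1\|_2.$$

By (3), (6) and Theorem 1, the square of the third term is at most
$$C\,\frac{rL}{n_0}\Big(\frac{sL}N+\frac{rL}{n_0}\Big)\le C\phi_\ell^2,$$
because $rL/n_0\le1\wedge sL/n_0$. Adding the three bounds proves the error bound. The running time is counted as in Theorem 2.

(b) Since $\chi_s^2\le sL/N+(rL/n_0)^2$, the displayed rate has the order of $\phi_s^2$. Priors 1, 2 and 3 make $\|\delta_1\|_\infty^2$ at least a constant times its first, second and third term, respectively. A detector with margin $c\phi_s$ would distinguish one of these mixtures from $Q$ through the event $\hat{\mathcal T}_1=\{1,\dots,p\}$. This contradicts Lemma 9.

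(c) Here $n_1/2\le\bar n\le n_1$. Prior 5 supplies the one remaining term of $\phi_\ell^2$, and Lemma 9 applies. ∎
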